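# From Reference Classes to Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Some priors based on the principle of indifference are known to reproduce Reichenbach's rule: to assign a degree of belief about an individual, use the narrowest class for which statistics are available. We prove a converse. We consider priors on finite worlds with unary predicates, in the limit of large domains, with knowledge given by open intervals for proportions. Suppose that the priors exclude no satisfiable knowledge base, treat a named individual as randomly chosen, obey Reichenbach's rule, and ignore the base rate of an otherwise unmentioned predicate. Then, of two statistical descriptions with the same base rates, the one with higher Shannon entropy is overwhelmingly more likely. No symmetry, locality, or continuity axiom is needed.

It follows that all such priors agree on conjunctive knowledge bases in the limit where the base rates are known exactly, even when reference classes compete and the rule itself is silent. One further axiom recovers each of two principles studied by Bacchus, Grove, Halpern, and Koller. Treating "grue" like "green" forces maximum entropy, as in their random-worlds method. Learning from samples forces maximum independence, as in their random-propensities method, provided the knowledge base keeps base rates away from 0 and 1.

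## 1 Introduction

An agent that knows statistics about a population must often act on a single case. Suppose a physician wants a degree of belief that Ann, a diabetic smoker, has heart disease, and knows some of the following facts:

**A** 10% of patients have heart disease.

**B** 20% of smokers have heart disease.

**C** 30% of diabetics have heart disease.

**D** 20% of patients smoke, and 10% are diabetic.

Reichenbach (Rei49) advises her to use the narrowest reference class for which she has statistics. Given **A** and **B** the answer is 0.2, and given **A** and **C** it is 0.3. Given all four facts there is no narrowest class, and the advice runs out.

Bacchus, Grove, Halpern, and Koller (BGHK92) proposed doing without reference classes. They choose a prior on possible worlds by the principle of indifference and condition on the knowledge base. Three ways of applying indifference give three methods: *random worlds*, *random structures*, and *random propensities*. The first and third reproduce Reichenbach's answers where he has them, and supply answers where he does not. Random worlds does so by maximizing entropy, and random propensities by maximizing the independence of the predicates.

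Why should we accept these additional answers? Many advocates of reference classes reject indifference. They could reply that a great many priors must agree with Reichenbach in the easy cases, and that these priors will disagree in the hard ones.

We show that this reply is largely mistaken. We consider arbitrary priors over unary vocabularies, subject to the conventions of Section 2 and two axioms about large domains. The first axiom is Reichenbach's rule, required only when no classes compete. The second says that the *base rate*, or overall frequency, of an otherwise unmentioned predicate is irrelevant. There are three main conclusions.

**Entropy:** Among statistical descriptions with the same base rates, every such prior overwhelmingly favors those of higher entropy (Theorems 1 and 2).

**Competing classes:** On a conjunctive knowledge base, all such priors agree in the limit where the base rates are known exactly (Corollary 1). In this limit, and with narrow intervals for **B** and **C**, the physician's degree of belief must approach 27/55.

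**The choice of method:** The treatment of base rates remains free, and one more axiom settles it. Indifference between "green" and "grue" forces maximum entropy (Theorem 3). Learning from samples forces maximum independence, as long as base rates stay away from 0 and 1 (Theorem 4).

Earlier work on these methods argues from the prior to the patterns of reasoning. The link between random worlds and entropy is established in (PV89; GHK94), and general specificity and irrelevance theorems for that method appear in (BGHK96). Koller and Halpern (KH96) give independence conditions on a prior that capture irrelevance, and study when conditioning preserves them.

The closest results in our direction are the axiomatic derivations of maximum entropy (SJ80; PV90; Csi91), including the recent one of Trésor, van de Laar, and de Vries (TLV26). These rely on some form of *locality*, which says that problems on disjoint sets of outcomes can be solved separately. They supplement it with symmetry or regularity conditions, and they arrive at a divergence from one fixed reference distribution. They therefore cannot cover random propensities, whose reference distribution depends on the data. How their independence axioms should be read is also still debated (Uff95; JK26). Here Reichenbach's rule takes the place of an independence axiom. We assume neither locality nor symmetry, nor that beliefs come from optimizing anything.

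Our proof borrows two ideas from thermodynamics. One is that auxiliary systems can make entropy the only obstacle to a transformation (LY99; MP16; Wil21). The theorems of (MP16; Wil21) allow arbitrary permutations of outcomes, which we do not have. We use instead a cycle modeled on the way an enzyme couples chemical reactions (Hil77). All proofs are in the appendix.

## 2 The Two Axioms

A *vocabulary* $\Phi$ is a finite set of unary predicates, taken from an infinite supply. An *atom* is a truth assignment to $\Phi$. A *class* is a set of atoms, which we write as a Boolean formula. A *$P$-edge* is a pair of atoms that differ only at $P$. A class is *$P$-free* if it is a union of $P$-edges, that is, if it can be written without $P$.

A *world* interprets $\Phi$ on the domain $\{1,\dots,N\}$. Its *statistics* are the proportions of the atoms, a point in the simplex $\Delta_\Phi$ of distributions on atoms. We write $\|\psi\|$ for the proportion of the class $\psi$, and $\|\varphi|\psi\|$ for $\|\varphi\wedge\psi\|/\|\psi\|$. The base rate of $P$ is $\|P\|$.

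A *statistical statement* has the form $\alpha<\|\varphi|\psi\|<\beta$, where $\alpha<\beta$ are real numbers. It abbreviates $\alpha\|\psi\|<\|\varphi\wedge\psi\|<\beta\|\psi\|$, and is $P$-free if $\varphi$ and $\psi$ are. A *conjunctive knowledge base* is a finite conjunction of such statements, and a *knowledge base* is a finite disjunction of conjunctive ones. We identify a knowledge base $KB$ with the relatively open subset of $\Delta_\Phi$ that it defines, and write $\overline{KB}$ for its closure. Conjunctive knowledge bases are convex and form a base for the topology. A *box on $\Sigma\subseteq\Phi$* is a possibly empty conjunction of statements $\alpha<\|P\|<\beta$ with $P\in\Sigma$. A *box* is a box on $\Phi$.

A *method* assigns to every $\Phi$ and $N$ a prior $\Pr_N^\Phi$ on worlds, so that each nonempty knowledge base has positive probability for all large $N$. We usually omit the superscript, and write $\mathbb E_N$ for expectation. As in all three methods of (BGHK92), a constant $c$ denotes a uniformly chosen individual. Thus

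$$\Pr\nolimits_N(\varphi(c)\mid KB\wedge\theta(c))=\frac{\mathbb E_N[\,\|\varphi\wedge\theta\|\mid KB\,]}{\mathbb E_N[\,\|\theta\|\mid KB\,]}.$$

To state Reichenbach's rule we must say when classes do not compete. Let $KB$ be conjunctive. A $P$-free class $\psi$ is *unsplit for $P$* in $KB$ if each conjunct either is $P$-free or has the form $\alpha<\|P|\chi\|<\beta$, where $\chi$ is a $P$-free class that contains $\psi$ or is disjoint from it.

**RC (Reference class):** Let $KB$ be a nonempty conjunctive knowledge base in which $\psi$ is unsplit for $P$ and which has the conjunct $\alpha<\|P|\psi\|<\beta$. Let $\theta\subseteq\psi$ be $P$-free, with $\|\theta\|$ bounded away from 0 on $KB$. Then every limit point of $\Pr_N(P(c)\mid KB\wedge\theta(c))$ lies in $[\alpha,\beta]$.

**IR (Irrelevance of unrelated base rates):** Let $\varphi$ and $KB\ne\emptyset$ be knowledge bases over $\Phi$, let $R\notin\Phi$, and let $W$ be a satisfiable statement $\alpha<\|R\|<\beta$. Then

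$$\Pr\nolimits_N^{\Phi\cup\{R\}}(\varphi\mid KB\wedge W)-\Pr\nolimits_N^{\Phi}(\varphi\mid KB)\to0.$$

Many methods satisfy these axioms. Call a method *size-based* if it interprets the predicates independently, drawing the size of $P$ from a strictly positive distribution $\nu_N^P$ on $\{0,\dots,N\}$ and then drawing a set of that size uniformly. The fair binomial distribution gives random worlds. The uniform distribution gives random propensities.

**Proposition 1:** *Every size-based method satisfies RC and IR.*

Random structures, which makes all possible statistics equally likely, violates RC. Given $\|P\|\approx0.2$ and $\|Q\|\approx0.1$, it spreads $\|P\wedge Q\|$ evenly over $[0,\|Q\|]$, and so gives $P(c)$ degree of belief 1/2 given $Q(c)$.

## 3 Understanding the Axioms

### 3.1 What the Axioms Force

Let $H(p)=-\sum_a p(a)\log p(a)$ be the entropy of $p\in\Delta_\Phi$. For knowledge bases $A$ and $B$, write $A\ll B$ if, for every $\varepsilon>0$, we have $\Pr_N(A)\le\varepsilon\Pr_N(B)$ for all large $N$.

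We say that $q$ *dominates* $p$, and write $p\prec q$, if for every knowledge base $V\ni q$ there is a knowledge base $U\ni p$ such that $U\wedge M\ll V\wedge M$ for every box $M$. Informally, statistics near $p$ are negligible next to statistics near $q$, whatever intervals the agent is given for the base rates.

**Theorem 1:** *Suppose a method satisfies RC and IR. If $p,q\in\Delta_\Phi$ have the same base rates and $H(p)<H(q)$, then $p\prec q$.*

The proof begins by showing that the axioms favor *averaging* a predicate over a class, so that its rate is the same throughout the class. Averaging increases entropy, but within a fixed vocabulary it leaves many pairs of points incomparable. With two predicates, for instance, it cannot turn a strong positive correlation into a weak negative one. The axioms also hold in larger vocabularies, however. New predicates let us set aside a tiny subpopulation and average it repeatedly against different parts of the rest. This subpopulation goes around a cycle, and each turn moves the rest slightly in a direction of our choosing. The cycle keeps turning as long as entropy increases in that direction.

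Say that beliefs given $KB$ *concentrate on* $X\subseteq\Delta_\Phi$ if $\Pr_N(O\mid KB)\to1$ for every open set $O\supseteq X$.

**Theorem 2:** *Suppose a method satisfies RC and IR. Let $K$ be a knowledge base and $M$ a box, with $K\wedge M$ nonempty. Then beliefs given $K\wedge M$ concentrate on the set of $p\in\overline{K\wedge M}$ such that no point of $K$ has the same base rates as $p$ and higher entropy.*

Here $K$ need not be convex. The theorem does not exclude boundary points whose base rates are not attained in $K$, which is why we keep the box $M$ separate.

Now let $K$ be conjunctive, and let $m$ be the vector of base rates of some point of $K$. By strict concavity, there is a unique point $p^m$ of maximum entropy among the points of $\overline K$ with base rates $m$. Let $M_\sigma$ say that every base rate is within $\sigma$ of its value in $m$.

**Corollary 1:** *Suppose a method satisfies RC and IR, and let $K$ and $m$ be as above. For every neighborhood $O$ of $p^m$ and all small $\sigma>0$, we have $\Pr_N(O\mid K\wedge M_\sigma)\to1$. Hence, if $p^m(\theta)>0$,*

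$$\lim_{\sigma\to0}\ \limsup_{N\to\infty}\ \bigl|\Pr\nolimits_N(\varphi(c)\mid K\wedge M_\sigma\wedge\theta(c))-p^m(\varphi\mid\theta)\bigr|=0.$$

This determines how competing reference classes combine. Suppose the base rates of $P$, $Q_1$, and $Q_2$ are given, that of $P$ being $b$. Let $K$ say that $\|P|Q_i\|$ is within $\tau$ of $a_i$ for $i=1,2$, and assume that some strictly positive distribution realizes all these numbers exactly. As $\tau\to0$, the point $p^m$ tends to the maximum-entropy distribution with the exact values. That distribution makes $Q_1$ and $Q_2$ independent given the truth value of $P$. So the limiting degree of belief in $P(c)$, given $Q_1(c)\wedge Q_2(c)$, is

$$\frac{a_1a_2(1-b)}{a_1a_2(1-b)+(1-a_1)(1-a_2)\,b}.$$

This is the naive Bayes formula, which Pollock (Pol07) defends on other grounds as the "Y-function." It gives the value 27/55 in the introduction.

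### 3.2 What the Axioms Leave Open

The qualification about base rates cannot be removed. When they are not given, each of the points $p^m$ is the answer of some method.

**Proposition 2:** *Let $K$ be conjunctive and let $m$ be the vector of base rates of a point of $K$. There is a method satisfying RC and IR whose beliefs given $K$ concentrate on $p^m$.*

Nor can the second axiom be dropped.

**Proposition 3:** *There is a method satisfying RC under which every nonempty knowledge base has probability bounded away from 0 for large $N$. The conclusions of Theorems 1 and 2 fail for this method.*

## 4 Choosing Among the Alternatives

Two examples in (BGHK92) separate random worlds from random propensities. Random worlds makes no distinction between Goodman's "green" and "grue" (Goo55), while random propensities learns from samples. We now turn each example into an axiom.

**G (Grue):** Let $P,Q\in\Phi$ be distinct, and let $\tau$ be the permutation of atoms that replaces the value of $P$ by that of $P\Leftrightarrow Q$. For all knowledge bases $\varphi$ and $KB\neq\emptyset$, we have $\Pr_N(\tau\varphi\mid\tau KB)-\Pr_N(\varphi\mid KB)\to0$.

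**Theorem 3:** *Random worlds satisfies G. For any method satisfying RC, IR, and G, and any nonempty knowledge base $KB$, beliefs given $KB$ concentrate on the points of maximum entropy in $\overline{KB}$.*

The sampling axiom is dual to RC. It applies the statistics of the widest class on record to an individual about whom nothing is known.

**S (Sampling):** Let $KB$ be a nonempty conjunctive knowledge base, and let $\psi$ be $P$-free with $\|\psi\|$ bounded away from 0 on $KB$. Suppose each conjunct either is $P$-free or bounds $\|P|\chi\|$ for a $P$-free $\chi\subseteq\psi$. If one conjunct is $\alpha<\|P|\psi\|<\beta$, then every limit point of $\Pr_N(P(c)\mid KB)$ lies in $[\alpha,\beta]$.

Let $\pi(p)$ be the distribution that has the base rates of $p$ and makes the predicates independent. The *multi-information* $I(p)=H(\pi(p))-H(p)$ is nonnegative and vanishes exactly when $p=\pi(p)$. By maximum independence we mean minimum $I$.

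**Theorem 4:** *Random propensities satisfies S. Let $KB$ be a nonempty knowledge base on which all base rates are bounded away from 0 and 1. For any method satisfying RC, IR, and S, beliefs given $KB$ concentrate on the points of $\overline{KB}$ that minimize $I$.*

Whenever the optimum in one of these theorems is unique, every method satisfying its axioms has the same limiting statistics as the corresponding method of (BGHK92). No method satisfies all four axioms. Given $0.8<\|P|Q\|<0.9$ and $0.1<\|Q\|<0.2$, axiom S requires a limiting belief of at least 0.8 in $P(c)$, while Theorem 3 gives less than 0.6.

Our results do not say how belief is divided among tied optima. They also do not cover exact constraints, such as universal sentences, or predicates of higher arity. Within these limits, an agent does not need the principle of indifference to arrive at maximum entropy given the base rates. Following Reichenbach's rule in the uncontested cases and ignoring unrelated base rates already commits it to that answer.

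## Appendix: Proofs

**Proof of Proposition 1:** IR holds exactly, since the predicates are interpreted independently. For RC, condition on the other predicates, on the extension of $P$ outside $\psi$, and on the number of $P$'s in $\psi$. These determine whether $KB$ holds. The $P$'s in $\psi$ are then a uniformly random subset of the given size, so the conditional mean of $\|P\wedge\theta\|$ is $\|\theta\|\,\|P|\psi\|$. Averaging proves RC. ∎

In the lemmas below, the method satisfies RC and IR. When $A\vee B$ is nonempty, $A\ll B$ is equivalent to $\Pr_N(A\mid A\vee B)\to0$. Repeated use of IR therefore gives the following *cancellation rule*: if $W$ is a nonempty box on new predicates, with one statement for each, then $A\wedge W\ll B\wedge W$ in the larger vocabulary implies $A\ll B$ in the original one.

### A.1 From Individuals to Subclasses

RC constrains only expected proportions. We first show that it also controls their fluctuations.

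**Lemma 1:** *Let $KB$ be a nonempty conjunctive knowledge base in which $\psi$ is unsplit for $P$, and on which $\|\psi\|>\gamma>0$. For every $P$-free $\theta\subseteq\psi$, the quantity*

$$Y_\theta=\|P\wedge\theta\|-\|\theta\|\,\|P|\psi\|$$

*tends to 0 in probability given $KB$.*

**Proof:** Write $Y=Y_\theta$, and note that $|Y|\le\|\theta\|\le1$.

*Step 1.* Call a $P$-free class *eligible* if it contains $\psi$ or is disjoint from it. Call the proportions $\|\chi\|$, for $P$-free $\chi$, and $\|P\wedge\chi\|$, for eligible $\chi$, *visible*. We claim that

$$\mathbb E_N[Yg\mid KB]\to0\tag{1}$$

whenever $g$ is, on $KB$, a uniformly continuous function of the visible proportions.

Take a small rational $\varepsilon>0$ and cut the real line into open intervals of length $\varepsilon$ with irrational endpoints. Subdivide $KB$ according to the interval containing $\|\chi\|$, for each $P$-free $\chi$. For each eligible $\chi$ whose interval has a positive left endpoint, subdivide further according to the interval containing $\|P|\chi\|$. Proportions in finite worlds are rational, so the worlds satisfying $KB$ are partitioned among finitely many nonempty conjunctive knowledge bases $C$. In each $C$ the class $\psi$ is unsplit, and each visible proportion varies by at most $2\varepsilon$.

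If the interval for $\|\theta\|$ contains 0, then $|Y|\le\varepsilon$ on $C$. Otherwise $C$ has a conjunct $\alpha<\|P|\psi\|<\alpha+\varepsilon$, and RC gives $|\mathbb E_N[Y\mid C]|\le\varepsilon+o(1)$. The function $g$ is bounded, and its oscillation on each $C$ tends to 0 uniformly with $\varepsilon$. Averaging over $C$ and letting $\varepsilon\to0$ proves (1).

*Step 2.* Fix $0<\eta<\gamma/4$ and a new predicate $R$. Let $W$ be $\eta<\|R\|<\eta+\eta^2$, and let $\mathbb E'$ denote expectation given $KB\wedge W$. Put $Z=\|P\wedge\theta\wedge R\|$. We apply Step 1 to $KB\wedge W$ three times.

First, $\psi'=\psi\wedge\neg R$ is unsplit for $P$, its proportion exceeds $\gamma/2$, and $Z$ is visible for it. Let $Y'$ be defined like $Y$ from $\psi'$ and $\theta\wedge\neg R$. Then $\mathbb E'[Y'Z]\to0$. The rates of $P$ in $\psi$ and $\psi'$ differ by at most $\|R\|/\|\psi\|$, so $|Y-Y'|\le2\|R\|$. Since $Z\le\|R\|<2\eta$, we get $|\mathbb E'[YZ]|\le8\eta^2+o(1)$.

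Second, the class *true* is unsplit for $R$, and $Y$ is a uniformly continuous function of $R$-free proportions. Applying (1) to the predicate $R$ and the subclass $P\wedge\theta$ gives

$$\mathbb E'\bigl[Y\,(Z-\|P\wedge\theta\|\,\|R\|)\bigr]\to0.$$

As $\|R\|$ is within $\eta^2$ of $\eta$, it follows that $|\mathbb E'[Y\,\|P\wedge\theta\|]|\le9\eta+o(1)$.

Third, (1) for $P$ and $\psi$ gives $\mathbb E'[Y\,\|\theta\|\,\|P|\psi\|]\to0$. Subtracting, we obtain $\mathbb E'[Y^2]\le9\eta+o(1)$.

*Step 3.* Given $\varepsilon>0$, use compactness to choose a knowledge base $\varphi$ that contains all points of $\overline{KB}$ with $|Y|\ge\varepsilon$, and on which $\|\psi\|>0$ and $|Y|>\varepsilon/2$. Then $\Pr_N(\varphi\mid KB\wedge W)\le36\eta/\varepsilon^2+o(1)$. By IR the same bound holds for $\Pr_N(\varphi\mid KB)$. Let $\eta\to0$. ∎

### A.2 Averaging

For $\Sigma\subseteq\Phi$, define $p\prec_\Sigma q$ like $p\prec q$, but with $M$ ranging only over boxes on $\Sigma$. Three facts are immediate from the definition. The relation $\prec$ implies $\prec_\Sigma$. Each $\prec_\Sigma$ is transitive. Each is also *closed on the right*: if $p\prec_\Sigma q_n$ and $q_n\to q$, then $p\prec_\Sigma q$.

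Let $\psi$ be $P$-free. *Averaging $P$ over $\psi$* is the following map $T$ on $\Delta_\Phi$. If $p(\psi)>0$, put $\rho=p(P\mid\psi)$ and set

$$Tp(b\wedge P)=\rho\,p(b),\qquad Tp(b\wedge\neg P)=(1-\rho)\,p(b)$$

for each $P$-edge $b\subseteq\psi$, leaving all other atoms alone. If $p(\psi)=0$, put $Tp=p$.

The map $T$ preserves all base rates and the mass of every $P$-free class. It is continuous, even where $p(\psi)=0$, because it moves mass at most $p(\psi)$. By strict concavity of the binary entropy, $H(Tp)>H(p)$ unless $Tp=p$.

**Lemma 2:** *If $T$ is an averaging map and $Tp\ne p$, then $p\prec Tp$.*

**Proof:** Let $V\ni Tp$. Let $K_\delta$ say that the following quantities are within $\delta$ of their values at $p$: the proportion of each $P$-edge, the rate of $P$ in $\psi$, and the rate of $P$ in each $P$-edge outside $\psi$ of positive $p$-mass. Put $D=\max_b|Y_b|$, the maximum being over $P$-edges $b\subseteq\psi$.

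For small $\delta$, we have $D(p)>\delta$, the proportion $\|\psi\|$ is bounded away from 0 on $K_\delta$, and every point of $K_\delta$ with $D\le\delta$ lies in $V$. Choose a knowledge base $U$ with $p\in U\subseteq K_\delta\cap\{D>\delta\}$.

Let $M$ be a box. If $K_\delta\wedge M$ is empty, so is $U\wedge M$. Otherwise Lemma 1 applies to $K_\delta\wedge M$, since a base rate is a statistic for a class containing $\psi$. Given $K_\delta\wedge M$, the probability of $U$ thus tends to 0 and that of $V$ tends to 1. Hence $U\wedge M\ll V\wedge M$. ∎

The next lemma lets us introduce auxiliary predicates and later discard them. We write $\otimes$ for the independent product of distributions over disjoint vocabularies, and $x|_\Phi$ for the marginal of $x$ on $\Phi$.

**Lemma 3:** *Let $\Gamma$ be disjoint from $\Phi$, let $r\in\Delta_\Gamma$ satisfy $r=\pi(r)$, and let $\Sigma\subseteq\Phi$. If $p\otimes r\prec_{\Sigma\cup\Gamma}x$, then $p\prec_\Sigma x|_\Phi$.*

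**Proof:** Let $V\ni x|_\Phi$. Regard $V$ as a neighborhood of $x$, and take the neighborhood $\tilde U$ of $p\otimes r$ supplied by the hypothesis. Let $D$ be the maximum of $\bigl|\,\|R\wedge b\|-\|b\|\,\|R\|\,\bigr|$ over $R\in\Gamma$ and $R$-edges $b$.

The only distribution with marginal $p$, with the base rates of $r$ on $\Gamma$, and with $D=0$ is $p\otimes r$. By compactness, there are a conjunctive $U\ni p$, a box $W\ni r$ with one statement for each predicate of $\Gamma$, and $\delta>0$ such that all points of $U\wedge W$ with $D\le\delta$ lie in $\tilde U$.

Let $M$ be a box on $\Sigma$; we may assume $U\wedge M$ is nonempty. In $U\wedge M\wedge W$ the class *true* is unsplit for each $R\in\Gamma$. So Lemma 1 gives $\Pr_N(\tilde U\mid U\wedge M\wedge W)\to1$. Since $\tilde U\wedge M\wedge W\ll V\wedge M\wedge W$, we get $U\wedge M\wedge W\ll V\wedge M\wedge W$. Now cancel $W$. ∎

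### A.3 The Cycle

The support of $\pi(p)$ is a subcube of the atoms, obtained by fixing the predicates with base rate 0 or 1. Call $p$ *regular* if it is positive on this subcube. Inner products below are taken over the subcube.

**Lemma 4:** *Let $p$ and $q$ be regular with the same base rates. If $\langle q-p,\log q\rangle<0$, then $p\prec q$.*

**Proof:** Let $A$ be the common support. The vectors supported on $A$ whose total mass is zero, and whose mass on each predicate is zero, form a rational subspace. The hypothesis is an open condition on $q-p$ in this subspace, and $\prec$ is closed on the right. We may therefore assume that $q=p+tv$, where $t>0$ and $v$ is an integer vector in the subspace.

Choose $\delta>0$ so that $p+sv$ is positive on $A$ for $s\in[-\delta,t]$. The function $s\mapsto H(p+sv)$ is concave and has positive derivative at $t$. Hence

$$\langle v,\log(p+sv)\rangle<0\ \text{ for } s\in[-\delta,t],\qquad H(p-\delta v)<H(p).\tag{2}$$

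*Decomposing $v$.* For a $P$-edge $b\subseteq A$, let $e(P,b)$ be the vector that is $+1$ at $b\wedge P$, $-1$ at $b\wedge\neg P$, and 0 elsewhere. Since $v$ has total mass zero, it is a sum of differences of unit vectors. Joining each such pair of atoms by a path in $A$ writes $v$ as a sum of vectors $\pm e(P,b)$. Since $v$ has mass zero on $P$, the terms for $P$ include equally many of each sign. So we can write

$$v=d_1+\dots+d_n,\qquad d_i=(-1)^i e(P_i,b_i),$$

with $n$ even and $P_{2l-1}=P_{2l}$ for every $l$.

*Building the cycle.* Add a predicate $E$ with small base rate $\eta>0$, and *clock* predicates $C_1,\dots,C_n$ with base rate 1/2. Let $r$ be their product distribution. Let $z_0$ be the atom in which $E$ is true, all clocks are false, and a predicate of $\Phi$ is true exactly if its base rate is 1. Starting at $z_0$, flip in turn the predicates

$$P_1,\ C_1,\ P_2,\ C_2,\ \dots,\ P_n,\ C_n,\quad C_1,\ C_2,\ \dots,\ C_n.$$

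This gives a closed walk $z_0,z_1,\dots,z_{3n}=z_0$ inside $E$. The flip of $P_i$ turns that predicate on if $i$ is odd and off if $i$ is even.

The $3n$ vertices are distinct. Indeed, each clock pattern $1^i0^{n-i}$ with $0\le i<n$ occurs at exactly two vertices, which differ at $P_{i+1}$. The remaining patterns are $0^i1^{n-i}$ with $0\le i<n$, and each occurs once.

Let $B_j=\neg E\wedge b_i$ if step $j$ is the flip of $P_i$, and let $B_j=\neg E$ if step $j$ flips a clock. Let $T_j$ average the predicate flipped at step $j$ over the class $\{z_{j-1},z_j\}\cup B_j$. Starting from $p\otimes r$, apply $T_1,\dots,T_{3n}$ in rounds, forever.

*Tracking the state.* For a state $x$, define a vector $y$ on the atoms of $\Phi$ by $y(a)=x(\neg E\wedge a)$. Inside $E$, an application of $T_j$ only moves a signed amount $s$ from $z_{j-1}$ to $z_j$, where $|s|\le\eta$. If step $j$ is the flip of $P_i$, preservation of the base rate of $P_i$ shows that $y$ changes by $s\,d_i$. If it flips a clock, $y$ does not change.

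Let $F_j$ be the total signed amount moved so far by $T_j$, and put $F=F_1$. The mass at $z_j$ has changed by $F_j-F_{j+1}$, with indices read cyclically. This mass always lies in $[0,\eta]$, so $|F_j-F|\le3n\eta$. Initially $y=(1-\eta)p$. Therefore, at all times,

$$y=p+Fv+O(\eta),\qquad x|_\Phi=p+Fv+O(\eta),\tag{3}$$

where the constants depend only on $n$ and not on the number of rounds.

*The cycle does not stall.* We claim that, if $\eta$ is small, $F$ eventually leaves $[-\delta,t]$. Suppose not, and let $x$ be a limit point of the states at the ends of rounds. Entropy is nondecreasing and bounded, and the maps are continuous. So a full round applied to $x$ does not increase its entropy, and hence every $T_j$ fixes $x$.

By (2) and (3), for small $\eta$ the vector $y$ of $x$ is positive on $A$ and satisfies $\langle v,\log y\rangle<0$. Each clock has rate $1/2+O(\eta)$ in $\neg E$. Thus the rate $\rho_j$ in $B_j$ of the predicate flipped at step $j$ lies in $(0,1)$. Since $T_jx=x$,

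$$x(z_j)=x(z_{j-1})\left(\frac{\rho_j}{1-\rho_j}\right)^{\pm1},$$

with exponent $+1$ if the step turns its predicate on and $-1$ otherwise. The total mass on the cycle is conserved and is initially positive, so all $x(z_j)$ are positive.

Now sum $\log(x(z_j)/x(z_{j-1}))$ around the cycle. The two flips of each clock cancel, because both use the class $\neg E$. The flip of $P_i$ contributes $-\langle d_i,\log y\rangle$. The sum is zero, so $\langle v,\log y\rangle=0$. This contradiction proves the claim.

*The cycle turns the right way.* Every state $x$ reached has the auxiliary base rates of $r$. By subadditivity of entropy,

$$H(x|_\Phi)+H(r)\ \ge\ H(x)\ \ge\ H(p)+H(r).$$

Consider the first state $x$ at which $F\notin[-\delta,t]$. There $F$ is within $\eta$ of $-\delta$ or of $t$. For small $\eta$, the first case is impossible, since (2) and (3) would give $H(x|_\Phi)<H(p)$. So $x|_\Phi=q+O(\eta)$.

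In particular $x\ne p\otimes r$, so Lemma 2 and transitivity give $p\otimes r\prec x$. Lemma 3 gives $p\prec x|_\Phi$. Letting $\eta\to0$ gives $p\prec q$. ∎

Lemma 4 handles segments along which entropy increases. To compare arbitrary points, we transfer correlation from one vocabulary to another. For $0\le u\le1$, put $p_u=up+(1-u)\pi(p)$. This distribution has the base rates of $p$ and is regular if $u<1$.

**Lemma 5:** *Let $p\in\Delta_\Phi$ and $q\in\Delta_\Psi$, where $\Phi$ and $\Psi$ are disjoint. If $I(p)>I(q)$, then $p\otimes\pi(q)\prec\pi(p)\otimes q$.*

**Proof:** Averaging each predicate of $\Phi$ in turn over *true* shows that

$$p_u\otimes q\prec\pi(p)\otimes q\quad\text{for }u>0.\tag{4}$$

This settles the case $I(q)=0$, so assume $I(q)>0$.

We may also assume that $p$ and $q$ are regular. For $p$, add a predicate $E$ with base rate $1-u$ and average each predicate of $\Phi$ over $E$. Lemmas 2 and 3 give $p\otimes\pi(q)\prec p_u\otimes\pi(q)$, so we can replace $p$ by $p_u$ with $u$ just below 1. For $q$, it suffices to treat $q_s$ with $s$ just below 1, by closure on the right.

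Put $f(u)=I(p_u)$ and $h(s)=I(q_s)$. These functions are smooth and strictly convex on $[0,1]$. Both vanish at 0 together with their first derivatives, and $f'(u)=\langle p-\pi(p),\log p_u\rangle$, with a similar formula for $h'$. The logarithm of a product is a sum, so Lemma 4 gives

$$p_u\otimes q_s\prec p_{u'}\otimes q_{s'}\quad\text{whenever}\quad(u-u')f'(u')>(s'-s)h'(s').\tag{5}$$

Choose $\kappa$ with $1<\kappa<I(p)/I(q)$. Put $s_j=j/n$ and $c_j=h'(s_j)/n$, so that $\sum_{j=1}^n c_j\to I(q)$ as $n\to\infty$. For large $n$ we can define $1=u_0>u_1>\dots>u_n$ by $f(u_{j-1})-f(u_j)=\kappa c_j$, and $u_n$ stays bounded away from 0. Thus $u_{j-1}-u_j=O(1/n)$, and $f'(u_j)/f'(u_{j-1})\to1$ uniformly in $j$. By convexity, for large $n$ and all $j$,

$$(u_{j-1}-u_j)f'(u_j)\ \ge\ \kappa c_j\,\frac{f'(u_j)}{f'(u_{j-1})}\ >\ c_j.$$

Applying (5) $n$ times gives $p\otimes\pi(q)\prec p_{u_n}\otimes q$. Finish with (4). ∎

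### A.4 The Results of Section 3

**Proof of Theorem 1:** We have $\pi(p)=\pi(q)$ and $I(p)>I(q)$. Choose a distribution $g$ on new predicates with $I(p)>I(g)>I(q)$; a copy of a suitable $p_u$ will do. Two applications of Lemma 5 give

$$p\otimes\pi(g)\ \prec\ \pi(p)\otimes g\ =\ \pi(q)\otimes g\ \prec\ q\otimes\pi(g).$$

By Lemma 3, $p\prec q$. ∎

**Proof of Theorem 2:** Let $O$ be an open set containing the set in the theorem. For each $p\in\overline{K\wedge M}\setminus O$, Theorem 1 gives a point of $K$ that dominates $p$. So there is $U_p\ni p$ with $U_p\wedge M\ll K\wedge M$. Finitely many $U_p$ cover the compact set $\overline{K\wedge M}\setminus O$, and each has vanishing probability given $K\wedge M$. ∎

**Proof of Corollary 1:** We may take $O$ open. The segment from a point of $K$ with base rates $m$ to $p^m$ lies in $K$, except possibly for its endpoint $p^m$. Hence every $p\in\overline K\setminus O$ with base rates $m$ is dominated by a point of $K$. Cover this compact set of points by finitely many $U_p$ such that $U_p\wedge M\ll K\wedge M$ for all boxes $M$. By compactness again, these sets together with $O$ cover $K\wedge M_\sigma$ for all small $\sigma$. This proves the first assertion. The second follows from the formula for degrees of belief in Section 2. ∎

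**Proof of Proposition 2:** Take a size-based method with $\nu_N^P(j)$ proportional to $\exp(-N^2|j/N-m_P|)$ for $P\in\Phi$. Before normalization, the worlds outside $M_\sigma$ have total weight at most $(N+1)^{|\Phi|}e^{-\sigma N^2}$. Some world in $K$ has base rates within $O(1/N)$ of $m$, and its weight is at least $e^{-O(N)}$. So $\Pr_N(M_\sigma\mid K)\to1$ for every $\sigma>0$. Apply Proposition 1 and Corollary 1. ∎

**Proof of Proposition 3:** Choose $k\ge1$ with probability $2^{-k}$. Divide the domain into $k$ blocks of size $\lfloor N/k\rfloor$ and fewer than $k$ leftover individuals. Assign independent uniformly random atoms to the blocks and to the leftover individuals. A nonempty knowledge base is open and contains a point with some denominator $k$, so its probability is bounded away from 0 for large $N$.

For RC, condition on $k$, on the other predicates, on $P$ outside the blocks contained in $\psi$, and on the number of those blocks that satisfy $P$. This determines whether $KB$ holds. The conditional mean of $\|P\wedge\theta\|$ is $\|\theta\|\,\|P|\psi\|+O(k/N)$. The error has vanishing expectation given $KB$, because $k$ has finite mean and $\Pr_N(KB)$ is bounded away from 0. ∎

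### A.5 The Results of Section 4

**Proof of Theorem 3:** Each permutation in G induces a bijection on worlds, so random worlds satisfies G.

Now assume RC, IR, and G. The permutations in G, and hence their compositions, preserve $\ll$. Let $p,q\in\Delta_\Phi$ satisfy $H(p)<H(q)$. Add a predicate $R$, and let $w$ be the distribution giving it base rate 1/2. Let $\tau$ replace every $P\in\Phi$ by $P\Leftrightarrow R$.

In both $\tau(p\otimes w)$ and $\tau(q\otimes w)$, all base rates are 1/2. Their entropies are $H(p)+\log2$ and $H(q)+\log2$. So Theorem 1 gives $\tau(p\otimes w)\prec\tau(q\otimes w)$. The involution $\tau$ fixes every box on $\{R\}$, whence $p\otimes w\prec_{\{R\}}q\otimes w$. Lemma 3 gives $p\prec_\emptyset q$.

Every point of $\overline{KB}$ that does not maximize entropy has lower entropy than some point of $KB$. The covering argument of Theorem 2, with $M$ equal to *true*, completes the proof. ∎

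**Proof of Theorem 4:** To check S for random propensities, condition on the other predicates and on the extension of $P$ inside $\psi$. These determine whether $KB$ holds. If $j$ of the $n$ members of $\psi$ satisfy $P$, then by Laplace's rule of succession any other individual does so with probability $(j+1)/(n+2)$. This is $j/n+O(1/N)$, which proves S.

Now assume RC, IR, and S.

*Step 1.* Let $KB$ and $\psi$ be as in the first two sentences of S, with $\|\psi\|>\gamma>0$. We claim that $Y=\|P\|-\|P|\psi\|$ tends to 0 in probability given $KB$.

Repeat Step 1 of Lemma 1, now calling the $P$-free subclasses of $\psi$ eligible. For $\varepsilon<\gamma$, each piece $C$ confines $\|P|\psi\|$ to an interval of length $\varepsilon$, and S gives $|\mathbb E_N[Y\mid C]|\le\varepsilon+o(1)$. So (1) holds for this $Y$ and the new visible proportions.

Take $R$, $W$, and $\mathbb E'$ as in Step 2 of Lemma 1, and put $Z=\|P\wedge R\|$. Replacing $\psi$ by $\psi\vee R$ makes $Z$ visible and changes $Y$ by at most $\|R\|/\gamma$. Hence $|\mathbb E'[YZ]|\le4\eta^2/\gamma+o(1)$. The original form of (1), applied to $R$, gives $\mathbb E'[Y(Z-\|P\|\,\|R\|)]\to0$. The new form gives $\mathbb E'[Y\,\|P|\psi\|]\to0$. Together these yield $\mathbb E'[Y^2]\le(1+4/\gamma)\eta+o(1)$. Step 3 of Lemma 1 now proves the claim.

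*Step 2.* Let $P\neq Q$, and let $x$ be a distribution with $0<x(Q)<1$ and $\rho=x(P\mid Q)\ne x(P)$. Let $x'$ have the same marginal as $x$ on the predicates other than $P$, and make $P$ independent of them with base rate $\rho$. We claim that $x\prec_\Sigma x'$ whenever $P\notin\Sigma$.

Let $K_\delta$ say that $\|P|Q\|$ and the proportions of all $P$-edges are within $\delta$ of their values at $x$. Take $\delta$ small, and let $M$ be a box on $\Sigma$ with $K_\delta\wedge M$ nonempty. Step 1 applies to $K_\delta\wedge M$ with $\psi=Q$, so $\|P|\neg Q\|-\|P|Q\|\to0$ in probability. Lemma 1 applies with $\psi=Q$ and with $\psi=\neg Q$. Therefore

$$D=\max_b\bigl|\,\|P\wedge b\|-\|b\|\,\|P|Q\|\,\bigr|$$

tends to 0 in probability, where $b$ ranges over $P$-edges. We have $D(x)>0$, and $K_\delta\cap\{D\le\delta\}$ shrinks to $x'$ as $\delta\to0$. The claim follows as in Lemma 2.

*Step 3.* Let $p,q\in\Delta_\Phi$ have all base rates in $(0,1)$, and suppose $I(p)>I(q)$. We show that $p\prec_\emptyset q$.

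Add a predicate $Q$, with distribution $w$ of base rate 1/2, and a copy $\Gamma$ of $\Phi$. Put $\Sigma=\Gamma\cup\{Q\}$. For $0\le t\le I(p)$, let $g^t\in\Delta_\Gamma$ be a copy of a $p_u$ with $I(p_u)=t$. For a vector $m$ of base rates, let $\pi_m\in\Delta_\Phi$ be the product distribution, and write $[m,t]=\pi_m\otimes w\otimes g^t$.

Suppose $m'$ is obtained from $m$ by adding a small $h\ne0$ to the base rate of $P$. Modify $[m,t']$ by giving $P$ the rate $m_P+h$ throughout $Q$ and $m_P-h$ throughout $\neg Q$. The result $x$ has the same base rates as $[m,t]$, and $I(x)\le t'+Ch^2$. The constant $C$ is uniform while $m$ stays in a compact subset of $(0,1)^\Phi$. By Theorem 1 and Step 2,

$$[m,t]\ \prec\ x\ \prec_\Sigma\ [m',t']\qquad\text{whenever } t>t'+Ch^2.$$

Move from the base rates $m(p)$ of $p$ to the base rates $m(q)$ of $q$, one predicate at a time, using $n$ equal steps for each rate that must change. The total decrease in $t$ that this requires is $O(1/n)$. So, for any $t,t'$ with $I(p)>t>t'>I(q)$,

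$$p\otimes w\otimes g^0\ \prec\ [m(p),t]\ \prec_\Sigma\ [m(q),t']\ \prec\ q\otimes w\otimes g^0.$$

The two outer relations are instances of Theorem 1, as is the middle one if $m(p)=m(q)$. Since $w\otimes g^0$ is a product distribution, Lemma 3 gives $p\prec_\emptyset q$.

Finally, all points of $\overline{KB}$ have base rates in $(0,1)$, and any that does not minimize $I$ has larger $I$ than some point of $KB$. The covering argument of Theorem 2 completes the proof. ∎

## References

(BGHK92) F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistics to beliefs. In *Proceedings of AAAI-92*, pages 602–608, 1992.

(BGHK96) F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. *Artificial Intelligence*, 87:75–143, 1996.

(Csi91) I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19:2032–2066, 1991.

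(Goo55) N. Goodman. *Fact, Fiction, and Forecast.* Harvard University Press, 1955.

(GHK94) A. J. Grove, J. Y. Halpern, and D. Koller. Random worlds and maximum entropy. *Journal of Artificial Intelligence Research*, 2:33–88, 1994.

(Hil77) T. L. Hill. *Free Energy Transduction in Biology.* Academic Press, 1977.

(JK26) P. Jizba and J. Korbel. System independence and non-product models in maximum-entropy inference. arXiv:2612.12117, 2026.

(KH96) D. Koller and J. Y. Halpern. Irrelevance and conditioning in first-order probabilistic logic. In *Proceedings of AAAI-96*, 1996.

(LY99) E. H. Lieb and J. Yngvason. The physics and mathematics of the second law of thermodynamics. *Physics Reports*, 310:1–96, 1999.

(MP16) M. P. Müller and M. Pastena. A generalization of majorization that characterizes Shannon entropy. *IEEE Transactions on Information Theory*, 62, 2016. arXiv:1507.06900.

(PV89) J. B. Paris and A. Vencovská. On the applicability of maximum entropy to inexact reasoning. *International Journal of Approximate Reasoning*, 3:1–34, 1989.

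(PV90) J. B. Paris and A. Vencovská. A note on the inevitability of maximum entropy. *International Journal of Approximate Reasoning*, 4:183–223, 1990.

(Pol07) J. L. Pollock. Probable probabilities. PhilSci Archive, item 3340, 2007.

(Rei49) H. Reichenbach. *The Theory of Probability.* University of California Press, 1949.

(SJ80) J. E. Shore and R. W. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Transactions on Information Theory*, 26:26–37, 1980.

(TLV26) R. Trésor, T. van de Laar, and B. de Vries. Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551, 2026.

(Uff95) J. Uffink. Can the maximum entropy principle be explained as a consistency requirement? *Studies in History and Philosophy of Modern Physics*, 26:223–261, 1995.

(Wil21) H. Wilming. Entropy and reversible catalysis. *Physical Review Letters*, 127, 2021. arXiv:2012.05573.
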